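# A METHOD OF SOLVING MULTI-TERMINAL TRANSPORTATION-NETWORK PROBLEMS, AND THE NUMBER OF ITS STEPS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION AND HISTORICAL NOTE

The amounts to be carried through a transportation network are often not known in advance. Suppose that the network has $m$ nodes and $n$ branches, and that the commodity may enter or leave at $r$ of the nodes, called "terminals". One then wants to know
$$f(s)=\min\sum_{\kappa=1}^{n}e_\kappa x_\kappa \tag{1.1}$$
for all $s=(s_1,\dots,s_r)$ at once. The minimum is over the flows $x$ which respect the capacities and take in the net amount $s_i$ at terminal $i$. The function $f$ is convex and piecewise linear. Concretely, each of its pieces is a range of supplies and demands over which one system of prices remains valid.

The case $r=2$ was solved by M. Iri [1]; see also Jewell [2] and Busacker and Gowen [3]. Iri's main theorem says that an alternation of "current-increasing" and "voltage-increasing" steps produces the whole of $f$, and that the number of steps is finite for arbitrary real data. His proof counts the paths between the two terminals, of which there may be of the order of $n^{m-1}$ for fixed $m$.

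A single value of $f$ can now be found in strongly polynomial time [4], and for integral data in near-linear expected time [5]. The whole function is another matter. Zadeh [6] showed that two terminals already allow exponentially many pieces, and Disser and Skutella [7] gave a simple network with $2^{m/2-1}$ of them. Brunsch et al. [8] proved that the expected number for two terminals becomes polynomial when the costs are randomly perturbed.

For more terminals, one can pass from piece to piece by multiparametric linear programming, which goes back to Gal and Nedoma [9] and is surveyed in [10]. The shape of the pieces is known from discrete convex analysis [11]. As to their number, the best general bound in terms of $m$ and $n$ that we know in the literature is the count of bases. It gives one piece per spanning tree, which is again of order $n^{m-1}$.

We extend Iri's theorem to any number of terminals and find the true exponent, namely
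$$\gamma=m-\lceil m/r\rceil . \tag{1.2}$$

**Main Theorem.** *Let $2\le r\le m\le n+1$. Consider connected networks with $m$ nodes, $n$ branches and $r$ terminals, with non-negative real costs and positive real or infinite capacities. Parallel branches are allowed, as in [1]. Let $N$ be the number of pieces of $f$.*

*(a) The process of §3.4 finds all the pieces in at most $r-1+2(2^r-2)N$ current- and voltage-increasing steps. Each step takes $O(m^2n)$ additions, subtractions and comparisons.*

*(b) Every such network satisfies*
$$N\le 2^{r-1}\binom{\gamma}{r-1}\binom{n}{\gamma}\le\Big(\frac{27n}{m}\Big)^{\gamma}. \tag{1.3}$$

*(c) Some such network satisfies*
$$N\ge\Big(\frac{n}{18m}\Big)^{\gamma}. \tag{1.4}$$

No non-degeneracy is assumed. Since $r\le\gamma+1$, the largest possible number of steps lies between $(n/18m)^\gamma$ and $8(54n/m)^\gamma$. For fixed $m$ and $r$, both this number and the largest $N$ have the exact order $n^\gamma$. Thus the exponent is $\lfloor 2m/3\rfloor$ for three terminals and $\lfloor 3m/4\rfloor$ for four, and it reaches $m-1$ only when every node is a terminal.

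The networks of (c) use parallel branches. Without them, we prove a corresponding lower bound only when $n\le 2rm$ (§4.1).

Part (a) combines Iri's two steps with the passage between neighbouring pieces of [9]. The principal new results are (b) and (c). The proof of (b) uses the monotonicity of branch characteristics, as in Minty [12]. Its plan, to identify each object by a small part of its description, resembles Seidel's proof of the asymptotic upper bound theorem for polytopes [13]. In (c), the idea of making an outer network run through an inner one many times comes from [6] and [7]. A similar "folding" of several dimensions is used for neural networks in [14].

## 2. PROBLEM

**2.1. Constituents of the network.** Each branch $\kappa$ leads from a node, its tail, to a different node, its head. The network is connected when orientations are ignored. Branch $\kappa$ has a cost $e_\kappa$ with $0\le e_\kappa<\infty$, and carries a current $x_\kappa$ subject to
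$$b_\kappa\le x_\kappa\le c_\kappa . \tag{2.1.1}$$
Here $0<c_\kappa\le\infty$ and $b_\kappa=0$. Other lower bounds will occur only in §3.5 and §4.2.

**2.2. Definition of the multi-terminal problem.** Nodes $1,\dots,r$ are the terminals, and the others are "inner" nodes. A current configuration $x$ is "feasible" if it satisfies (2.1.1) and the net current leaving each inner node is zero. The net current leaving terminal $i$ through the branches is denoted by $s_i$, so that $\sum s_i=0$. For a set $A$ of terminals we write $s(A)=\sum_{i\in A}s_i$.

The vectors $s$ of the feasible configurations form a polyhedron $S$. On $S$, the function $f$ is the maximum of finitely many affine functions, which we regard as functions on the affine hull of $S$. Take the shortest such list. The subset of $S$ on which a given member of the list equals $f$ is a "piece". The pieces are polyhedra of dimension $\dim S$ which cover $S$. A relative interior point of one piece belongs to no other.

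The problem is to list the pieces, giving for each a voltage configuration. This determines $f$ and all the minimum-cost current configurations on the piece (§3.1).

**2.3. Generality of the problem.** For $r=2$ and $s_1\ge0$ this is the problem of [1]. A route with a convex piecewise-linear cost is represented by one parallel branch for each linear segment. For such routes, $n$ is the total number of segments.

## 3. SOLUTION

We use the following standard facts [15].

(i) The duality theorem of linear programming.

(ii) Any flow is a sum of flows around loops and along paths from nodes of supply to nodes of demand, each agreeing with it in direction on every branch used.

(iii) The Gale–Hoffman theorem. Given supplies of sum zero, a flow between given lower and upper bounds exists if and only if the following holds for every node set $W$: the supply of $W$ is at most the sum of the upper bounds of the branches leaving $W$, minus the sum of the lower bounds of those entering $W$.

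**3.1. Dual formulation.** A voltage configuration $u$ gives a real number $u_a$ to each node $a$. Let $\tau_\kappa$ be the voltage at the tail of $\kappa$ minus that at its head. For feasible $x$,
$$\sum_\kappa e_\kappa x_\kappa=\sum_{i=1}^r u_is_i+\sum_\kappa(e_\kappa-\tau_\kappa)x_\kappa . \tag{3.1.1}$$
A feasible $x$ is "compatible" with $u$ if
$$x_\kappa=b_\kappa\ \text{ when }\tau_\kappa<e_\kappa,\qquad x_\kappa=c_\kappa\ \text{ when }\tau_\kappa>e_\kappa . \tag{3.1.2}$$
A branch is "tight" if $\tau_\kappa=e_\kappa$, and "free" if $b_\kappa<x_\kappa<c_\kappa$. In a compatible pair, every free branch is tight.

We consider only those $u$ which are compatible with some $x$, and put
$$\ell_u(s)=\sum_i u_is_i+\sum_{\tau_\kappa<e_\kappa}(e_\kappa-\tau_\kappa)b_\kappa+\sum_{\tau_\kappa>e_\kappa}(e_\kappa-\tau_\kappa)c_\kappa . \tag{3.1.3}$$
By (3.1.1), a feasible $x$ costs at least $\ell_u(s)$, with equality exactly when it is compatible with $u$. Hence $\ell_u\le f$ on $S$, and
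$$\Pi(u)=\{s\in S:\ f(s)=\ell_u(s)\}$$
is the set of terminal currents of the configurations compatible with $u$. For $s\in\Pi(u)$, the minimum-cost configurations are exactly the compatible ones.

By duality, each $s\in S$ lies in some $\Pi(u)$. If $s$ is relatively interior to a piece, then $\ell_u$ must be the affine function of that piece. So the pieces are precisely the sets $\Pi(u)$ of dimension $\dim S$.

**Lemma 1.** *Let $(x,u)$ and $(x',u')$ be compatible pairs.*

*(i) If $\tau'_\kappa>\tau_\kappa$, then $x'_\kappa\ge x_\kappa$, strictly so if $\kappa$ is free in $x$. The same holds with the inequalities reversed.*

*(ii) If $\tau'_\kappa=\tau_\kappa\ne e_\kappa$, then $x'_\kappa=x_\kappa$.*

**Proof:** If $\tau'_\kappa>\tau_\kappa$, then either $\tau_\kappa<e_\kappa$ and $x_\kappa=b_\kappa$, or $\tau'_\kappa>e_\kappa$ and $x'_\kappa=c_\kappa$. A free branch falls under the second case. The reversed statement is symmetric, and (ii) is immediate from (3.1.2). ∎

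Given $x$ and $u$, we allow a branch to be passed forwards, with length $e_\kappa-\tau_\kappa$, if $x_\kappa<c_\kappa$. We allow it to be passed backwards, with length $\tau_\kappa-e_\kappa$, if $x_\kappa>b_\kappa$. Compatibility means that all these lengths are non-negative.

A path of allowed passages is a "route", and a route of length zero is a "conduction route". Suppose that $(x,u)$ is compatible, and send a small amount $\varepsilon$ along a route of length $\lambda$ between two terminals. If $s$ denotes the new terminal currents, then by (3.1.1) the new configuration costs
$$\ell_u(s)+\varepsilon\lambda . \tag{3.1.4}$$

**3.2. Current-increasing step or $\langle C_A\rangle$.** Let $(x,u)$ be compatible, let $A$ be a non-empty proper subset of the terminals, and let $\bar A$ be the set of the other terminals. The step keeps $u$ fixed and replaces $x$ by a compatible configuration for which $s(A)$ is greatest. If $s(A)$ is unbounded on $\Pi(u)$, the step is said to fail.

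This is a maximum-flow problem on the tight branches, with $A$ merged into a source and $\bar A$ into a sink. Dinic's algorithm [16] solves it in $O(m^2n)$ operations for arbitrary real data.

**3.3. Voltage-increasing step or $\langle V_A\rangle$.** Now keep $x$ fixed. Let $\delta_a$ be the length of a shortest route from node $a$ to $\bar A$, or $\infty$ if there is none. Put
$$\lambda=\min_{i\in A}\delta_i,\qquad u^t_a=u_a+\min(t,\delta_a). \tag{3.3.1}$$
The step fails if $\lambda=\infty$. Otherwise it replaces $u$ by $u^\lambda$. One shortest-route computation suffices.

**Theorem 1.** *Let $\alpha$ be the value of $s(A)$ for $x$. For finite $t$ with $0\le t\le\lambda$, the configuration $u^t$ is compatible with $x$. It raises the voltages of $A$ by $t$ and leaves those of $\bar A$ unchanged, and*
$$\ell_{u^t}(s)=\ell_u(s)+t\,(s(A)-\alpha). \tag{3.3.2}$$

**Proof:** For an allowed passage from $a$ to $a'$ of length $d\ge0$, we have $\min(t,\delta_a)\le d+\min(t,\delta_{a'})$. Its new length is therefore non-negative. Moreover $\delta_i\ge t$ on $A$, and $\delta_i=0$ on $\bar A$. The two sides of (3.3.2) thus have the same linear part. At the terminal currents of $x$, both equal the cost of $x$. ∎

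**3.4. Theorems concerning the solution process.** Let $\Gamma(x,u)$ be the graph on the terminals in which $i$ and $j$ are joined when a conduction route leads from one to the other. Let $\Gamma_0$ be the graph in which they are joined when a directed path of the network does so. Write $\mathbf 1_i$ for the $i$-th unit vector.

**Theorem 2.** *For a compatible pair $(x,u)$, the set $\Pi(u)$ is a piece if and only if $\Gamma(x,u)$ has as many components as $\Gamma_0$. Two pieces $\Pi(u)$ and $\Pi(u')$ coincide if and only if $u-u'$ is constant on each component of $\Gamma_0$.*

**Proof:** We claim that the directions of $\Pi(u)$ are spanned by the vectors $\mathbf 1_i-\mathbf 1_j$ for the edges $ij$ of $\Gamma(x,u)$. Each of these directions is obtained by sending a little current along a conduction route. Conversely, if $x'$ is compatible with $u$, then $x'-x$ vanishes off the tight branches. It therefore decomposes into loops and conduction routes between terminals, which proves the claim.

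The same argument, applied to $x=0$ and all feasible $x'$, shows that the edges of $\Gamma_0$ span the directions of $S$. Comparing dimensions gives the first assertion.

It follows also that $u-u'$ is constant on each component of $\Gamma_0$ exactly when $\ell_u-\ell_{u'}$ is constant on $S$. That constant must be zero, because both functions lie below $f$ and touch it. ∎

Two pieces are "neighbours" if their intersection has dimension $\dim S-1$.

**Theorem 3.** *Let $(x,u)$ be compatible, let $\Pi=\Pi(u)$ be a piece, and let $\Pi'$ be a neighbour of $\Pi$. For some $A$, the steps $\langle C_A\rangle$ and $\langle V_A\rangle$, performed in this order, succeed and give $\Pi(u^\lambda)=\Pi'$.*

**Proof:** Let $\ell'$ be the affine function of $\Pi'$. On $\Pi$ we have $\ell'\le\ell_u$, with equality exactly on $\Pi\cap\Pi'$. So this intersection is a facet of $\Pi$.

Apply the Gale–Hoffman theorem with the non-tight branches fixed by (3.1.2). It shows that $\Pi$ is defined by $\sum s_i=0$ and by inequalities of the form $s(A)\le\alpha$. One of these inequalities defines our facet. Hence, on $S$,
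$$\ell'(s)=\ell_u(s)+\mu\,(s(A)-\alpha)\quad\text{for some }\mu>0, \tag{3.4.1}$$
and $\Pi'$ contains a point with $s(A)>\alpha$.

Step $\langle C_A\rangle$ ends with $s(A)=\alpha$. Consider the $\lambda$ of the following step $\langle V_A\rangle$. For finite $t$ in $[0,\lambda]$, the function (3.3.2) lies below $f$. Evaluating it at the point of $\Pi'$ just mentioned gives $t\le\mu$. Thus $\lambda\le\mu$.

Next send a small amount $\varepsilon$ along a shortest route from $A$ to $\bar A$. The resulting $s$ has $s(A)=\alpha+\varepsilon$, and by (3.1.4)
$$\ell_u(s)+\mu\varepsilon=\ell'(s)\le f(s)\le\ell_u(s)+\lambda\varepsilon .$$
So $\lambda=\mu$, and $\ell_{u^\lambda}=\ell'$ on $S$. ∎

The solution process has two parts.

*Start.* Put $x=0$ and $u=0$, which are compatible. As long as some directed path leads from a terminal $i$ to a terminal in another component of $\Gamma(0,u)$, perform $\langle V_A\rangle$ with $A$ the component of $i$. Put the final pair on a list.

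*Continuation.* For each pair on the list and each of the $2^r-2$ sets $A$, perform $\langle C_A\rangle$ and then $\langle V_A\rangle$ on a copy of the pair. If both succeed, and Theorem 2 shows that the result represents a piece not yet listed, add it to the list.

**Theorem 4.** *Part (a) of the Main Theorem holds.*

**Proof:** A step of the start has finite $\lambda$. It leaves unchanged the length of every route with both ends in $A$ or both ends in $\bar A$, and it creates a conduction route from $A$ to $\bar A$. So it lowers the number of components of $\Gamma(0,u)$, which is a subgraph of $\Gamma_0$. After at most $r-1$ steps the two graphs have the same components, and we have a piece.

Any two pieces are connected by a chain of neighbours. Indeed, a segment in general position between their relative interiors avoids all faces of codimension two or more. By Theorem 3, every piece is therefore listed. Each is listed once and causes at most $2(2^r-2)$ steps.

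The test of Theorem 2 takes $r$ searches of the network and one search in a balanced tree of the listed voltage differences. By Theorem 5 below, the latter needs $O(m^2\log(n+1))$ comparisons. Both are within the bound $O(m^2n)$. ∎

**3.5. Proof of the bound on the number of necessary steps.** It remains to bound $N$. We shall attach to each piece a spanning tree divided into $r$ parts, and show that the piece can be recognized without knowing the largest part.

**Theorem 5.** *Part (b) of the Main Theorem holds.*

**Proof:** We first treat "generic" networks. In these the bounds are finite, with $b_\kappa<0<c_\kappa$. The $2n$ bounds are linearly independent over the rationals, and so are the $n$ costs. All of §3.1 applies to them.

In a generic network a little current can be sent along any path, so $\dim S=r-1$. The tight branches of any $u$ form a forest, since a tight loop would give a relation among the costs. Furthermore:

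$(*)$ If $W$ is a non-empty proper set of nodes, and all branches crossing its boundary are at their bounds, then the net current leaving $W$ is not zero.

Indeed, by connectedness this current is a non-empty signed sum of bounds.

*(i) The tight branches of a piece form a spanning tree.* Let $\Pi(u)$ be a piece and $T$ its forest of tight branches. Suppose that a component of $T$ has a node set $W$ which is not the whole network. All configurations compatible with $u$ put the same bounds on the branches crossing the boundary of $W$. So, if $A$ is the set of terminals in $W$, then $s(A)$ is constant on $\Pi(u)$.

By $(*)$ this constant is not zero, so $A$ is neither empty nor the set of all terminals. This contradicts $\dim\Pi(u)=r-1$.

*(ii) Division of the tree.* The configurations compatible with $u$ form a non-empty polytope. Choose a vertex $x$ of it. The free branches of $x$ form a subforest of $T$, in which we count isolated nodes as components.

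No component contains two terminals, for otherwise a little current could be sent between them in either direction, and $x$ would not be a vertex. Every component contains a terminal, by $(*)$. So there are exactly $r$ components $P_1,\dots,P_r$, with terminal $i$ in $P_i$. The other branches of $T$ form a set $B$ of $r-1$ branches, each at one of its bounds.

*(iii) The label of a piece.* Let $P_j$ be a component with the most nodes. It has at least $\lceil m/r\rceil$ nodes, so at most $\gamma$ branches of $T$ are not branches of $P_j$. Enlarge this set of branches, if necessary, to a set $F\subseteq T$ of exactly $\gamma$ branches. Then $B\subseteq F$.

The label of the piece consists of $F$, of $B$, and of the information which bound each branch of $B$ attains in $x$. There are at most
$$\binom n\gamma\binom{\gamma}{r-1}2^{r-1}$$
labels.

*(iv) Different pieces have different labels.* Suppose that the pairs $(x,u)$ and $(x',u')$ chosen for two pieces give the same label. The branches of $F$ are tight for both, and $x'=x$ on $B$. Let $T$ and $P_j$ refer to $(x,u)$. We show that $u'-u$ is constant, so that the pieces coincide.

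Suppose it is not constant. The set of nodes where it is greatest and the set where it is least are disjoint, so one of them omits terminal $j$. Call that set $U$. We treat the case where $u'-u$ is greatest on $U$; in the other case all inequalities are reversed.

Some branch $\kappa_0$ of the spanning tree $T$ crosses the boundary of $U$. Its voltage difference is not the same for $u$ and $u'$, so $\kappa_0\notin F$. It is therefore a branch of $P_j$, and free in $x$. Let $K$ be the set of nodes of $P_j$ which lie in $U$. It contains one end of $\kappa_0$, and it contains no terminal.

Compare the currents leaving $K$ in $x'$ and in $x$. There are three kinds of branches crossing its boundary.

- A branch between $K$ and a node outside $U$ has a larger voltage drop, measured away from $K$, for $u'$ than for $u$. By Lemma 1(i), its outward current in $x'$ is at least that in $x$. For $\kappa_0$ it is strictly larger.
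- A branch between $K$ and $U\setminus K$ which is not in $T$ has $\tau'_\kappa=\tau_\kappa\ne e_\kappa$. By Lemma 1(ii), its current is unchanged.
- A branch between $K$ and $U\setminus K$ which is in $T$ joins $P_j$ to another component. It belongs to $B$, so its current is unchanged.

Thus the net current leaving $K$ is larger in $x'$ than in $x$. But both are zero, because $K$ consists of inner nodes. This contradiction proves the first inequality of (1.3) for generic networks.

*(v) Arbitrary data.* Approximate the given network by generic ones, indexed by $\nu$, such that
$$b^\nu_\kappa\uparrow0,\qquad e^\nu_\kappa\downarrow e_\kappa,\qquad c^\nu_\kappa\downarrow c_\kappa\ \ (c_\kappa<\infty),\qquad c^\nu_\kappa\to\infty\ \ (c_\kappa=\infty).$$
Let $f_\nu$ be their cost functions, and fix $s\in S$. An optimal configuration of the given network is feasible for large $\nu$, so $\limsup f_\nu(s)\le f(s)$.

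For the opposite inequality, take $u$ with $s\in\Pi(u)$ in the given network. Identity (3.1.1) gives
$$f_\nu(s)\ge\sum_iu_is_i+\sum_{\tau_\kappa<e_\kappa}(e_\kappa-\tau_\kappa)b^\nu_\kappa+\sum_{\tau_\kappa>e_\kappa}(e_\kappa-\tau_\kappa)c^\nu_\kappa+\sum_\kappa(e^\nu_\kappa-e_\kappa)b^\nu_\kappa .$$
Since $\tau_\kappa>e_\kappa$ occurs only for finite $c_\kappa$, the right side tends to $\ell_u(s)=f(s)$. Hence $f_\nu(s)\to f(s)$.

Choose a relative interior point in each of the $N$ pieces of $f$. For any two of these points, $f$ is not affine on the segment joining them. So its value at the midpoint is strictly less than the mean of its values at the ends. These finitely many strict inequalities hold also for $f_\nu$ when $\nu$ is large. No two of the points then lie in a common piece of $f_\nu$. Thus $f_\nu$ has at least $N$ pieces, and the first inequality of (1.3) holds in general.

Finally, $2^{r-1}\binom\gamma{r-1}\le3^\gamma$, $\binom n\gamma\le(3n/\gamma)^\gamma$ and $\gamma\ge\lfloor m/2\rfloor\ge m/3$. These give the second inequality. ∎

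**3.6. Networks for which so many steps are necessary.** Call a network with $w$ terminals "full" if $\dim S=w-1$. In a full network, two pieces coincide exactly when their differences of terminal voltages do. We regard a single node as a full network with one terminal and one piece. Two operations will multiply the number of pieces.

**Lemma 2 (adding a terminal).** *Let a full network have $N$ pieces. Add a new terminal $z$, and $D\ge1$ branches of capacity 1 from $z$ to any old terminals $y_1,\dots,y_D$, which need not be distinct. For suitable costs, the new network is full and has at least $DN$ pieces.*

**Proof:** Choose a voltage configuration for each old piece. Let $L$ exceed twice the absolute value of every difference of terminal voltages in these configurations. Give the $h$-th new branch the cost $hL$.

For an old piece $\Pi(u)$ and an index $h$, put $u_z=u_{y_h}+hL$. Compatibility requires the cheaper new branches to be saturated and the dearer ones to be empty. The $h$-th may carry any $\theta\in[0,1]$. The new terminal currents are an injective affine function of $(s,\theta)\in\Pi(u)\times[0,1]$, so we obtain a piece of full dimension.

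The difference $u_z-u_{y_1}$ determines $h$, and the old terminal voltages determine the old piece. Hence these $DN$ pieces are distinct. ∎

**Lemma 3 (folding).** *Let a full network have $w\ge2$ terminals and $N$ pieces, and let $k\ge1$ be an integer. By scaling its data and adding $w$ nodes and at most $2w^2k$ branches, one obtains a full network with $w$ terminals and at least $(w-1)!\,k^{w-1}N$ pieces.*

**Proof:** Call the old terminals $y_0,\dots,y_{w-1}$, and their terminal currents $s_0,\dots,s_{w-1}$. For each old piece, choose a voltage configuration and a non-empty bounded relatively open subset $O$ of the piece. Multiply all old costs and capacities by a small positive number. We may then assume that $|s_j|<\frac12$ on every $O$, and that all the chosen differences of terminal voltages have absolute value less than $\frac12$.

The old terminals become inner nodes. The new terminals are $z_0,\dots,z_{w-1}$, and the new branches are as follows, with $0\le j\le w-1$.

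- For $1\le i\le w-1$ and $0\le t\le k-1$, there is a branch from $z_i$ to $y_j$ of cost $wt+j$ and capacity 1.
- For $0\le t\le(w-1)(k-1)+1$, there is a branch from $y_j$ to $z_0$ of cost $wt+j$. Its capacity is 1 if $t\ge1$. If $t=0$, its capacity is $w-j-\frac12$ for $j\ge1$, and $w-\frac32$ for $j=0$.

Their number is $w[(w-1)(2k-1)+2]\le2w^2k$. At each new terminal, the costs of the branches are distinct integers.

Choose a permutation $\pi$ of $\{1,\dots,w-1\}$ and integers $t_1,\dots,t_{w-1}$ in $\{0,\dots,k-1\}$. Put $M=\sum t_i$. At $z_i$, for $i\ge1$, mark the branch of cost $h_i=wt_i+\pi(i)$; it leads to $y_{\pi(i)}$. At $z_0$ mark the branch of cost $h_0=w(M+1)$; it comes from $y_0$. All marked branches have capacity 1.

*Currents.* At each new terminal, saturate the branches cheaper than the marked one and leave the dearer ones empty. Let each marked branch carry $\frac12$ for the moment.

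The node $y_j$ receives $t_i$ units from $z_i$ through saturated branches, and one unit more if $\pi(i)>j$. Including the marked branches, it receives in all
$$M+w-j-\tfrac12\quad(j\ge1),\qquad M+w-1\quad(j=0). \tag{3.6.1}$$
Towards $z_0$, the saturated branches are those with $0\le t\le M$. So $y_j$ sends $(w-j-\frac12)+M$ if $j\ge1$, and $(w-\frac32)+M+\frac12$ if $j=0$. These amounts agree with (3.6.1).

Now take an old piece $\Pi(u)$, a point $s$ of its set $O$, and an old configuration compatible with $u$ whose terminal currents are $s$. Let the marked branch into $y_j$ carry $\frac12+s_j$ for $j\ge1$. Let the marked branch out of $y_0$ carry $\frac12-s_0$. The resulting configuration is feasible.

*Voltages.* Extend $u$ by
$$u_{z_i}=u_{y_{\pi(i)}}+h_i\quad(i\ge1),\qquad u_{z_0}=u_{y_0}-h_0 . \tag{3.6.2}$$
The marked branches are tight. For another branch of cost $h$ at $z_i$, where $i\ge0$, the quantity $\tau_\kappa-e_\kappa$ differs from the non-zero integer $h_i-h$ by less than $\frac12$. So the pair is compatible.

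The new terminal currents are a permutation of $s$ plus a constant vector. As $s$ ranges over $O$, they fill a set of dimension $w-1$. Hence the new network is full, and (3.6.2) defines a piece of it.

*Distinctness.* For $i\ge1$,
$$u_{z_i}-u_{z_0}=w(t_i+M+1)+\pi(i)+\big(u_{y_{\pi(i)}}-u_{y_0}\big).$$
The nearest integer to this number determines $\pi(i)$ and $t_i+M$. Since $\sum_i(t_i+M)=wM$, we recover $M$ and every $t_i$. The remainders then give the old differences of terminal voltages, and hence the old piece. All the $(w-1)!\,k^{w-1}N$ pieces are therefore distinct. ∎

For $w=1$, "folding" will mean attaching one new inner node by a single branch. This leaves $f$ unchanged.

**Theorem 6.** *Part (c) of the Main Theorem holds.*

**Proof:** Put $D=\lfloor n/2m\rfloor$. If $D<6$, the right side of (1.4) is less than 1, and any network will do. Assume $D\ge6$, so that $D\ge3n/7m$, and put $\beta=D/6\ge1$.

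Adding a terminal with $D$ branches multiplies the number of pieces by at least $\beta$. When there are $p\le D$ terminals, we fold with $k=\lfloor D/p\rfloor\ge D/2p$. This adds $p$ nodes and at most $2pD$ branches. Since $p^p/p!\le3^{p-1}$, it multiplies the number of pieces by at least
$$(p-1)!\Big(\frac D{2p}\Big)^{p-1}=\frac{p!}{p^p}\Big(\frac D2\Big)^{p-1}\ge\beta^{p-1}.$$
Thus each added node brings at most $2D$ branches. Each also brings a factor $\beta$, except for one node in every folding.

Put $w=\min(r,D)$, and write $m-r+w=dw+q$ with $1\le q\le w$. If $d=0$, then $m=r$, and we only add terminals to a single node. Otherwise we start from a single node and proceed as follows.

1. Add terminals until there are $q$, and fold once.
2. Add terminals until there are $w$, and fold $d-1$ times.
3. Add terminals until there are $r$.

The number of nodes is then $r+q+(d-1)w=m$. In either case there are $d$ foldings and at most $2Dm\le n$ branches, and
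$$N\ge\beta^{\,m-1-d}. \tag{3.6.3}$$
Splitting branches into parallel ones of equal cost makes their number exactly $n$ without changing $f$.

If $r\le D$, then $d=\lceil m/r\rceil-1$, and (3.6.3) reads $N\ge\beta^\gamma$.

If $r>D$, then $d\le m/D\le3\gamma/D=\gamma/2\beta$. As $\beta^{1/(2\beta)}<\frac54$ for all $\beta\ge1$, we have $\beta^d\le(5/4)^\gamma$. Together with $m-1\ge\gamma$, this gives $N\ge(4\beta/5)^\gamma$.

In both cases (1.4) follows, because $4\beta/5=2D/15\ge 2n/35m\ge n/18m$. ∎

Theorems 4, 5 and 6 together prove the Main Theorem.

## 4. ADDITIONAL NOTES

**4.1. Networks without parallel branches.** The upper bound applies to these networks as it stands. The lower bound carries over, with another constant, when there are enough terminals.

**Theorem 7.** *Let $2\le r\le m\le n+1$ and $n\le2rm$. There is a connected network with $m$ nodes, $r$ terminals and at most $n$ branches, no two of which join the same pair of nodes, such that $N\ge(n/42m)^\gamma$.*

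**Proof:** Here $D=\lfloor n/2m\rfloor\le r$. We may assume $D\ge18$, since otherwise the bound is less than 1. Follow the construction of Theorem 6, in which now $w=D$, with two changes.

First, when a terminal is added to $a$ existing terminals, join it to $\min(a,D)$ distinct ones. These operations together contribute the factor $(D-1)!\,D^{r-D}$.

Secondly, fold $p\ge2$ terminals with $k=1$, so that $M=0$. Delete the branches from $y_j$ to $z_0$ with $j\ge1$ and $t=1$, which were always left empty. Replace the two branches from $y_0$ to $z_0$ by one of cost $p$ and capacity $p$. This branch is marked and carries $p-1-s_0$. The proof of Lemma 3 is otherwise unchanged, and gives the factor $(p-1)!$.

For $1\le p\le D$ we have $D^p/p!\le3^D$ and $p\le2^p$. Hence $(D-1)!\ge(D/6)^D$ and $(q-1)!\ge3^{-D}(D/6)^q$. Multiplying all the factors, and using $D\le m$, we obtain
$$N\ge3^{-D}(D/6)^m\ge(D/18)^m\ge(n/42m)^\gamma .\qquad∎$$

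For $n>2rm$, we make no claim that (1.3) is sharp among networks without parallel branches.

**4.2. More general data.** Theorem 5 remains true with arbitrary finite lower and upper bounds, costs of either sign, and fixed supplies or demands at the inner nodes, provided that some configuration is feasible.

To see this, perturb the costs generically. Widen all bounds slightly, so that no non-empty signed sum of bounds of distinct branches equals a signed sum of fixed supplies, the empty sum included. This replaces $(*)$ in parts (i) and (ii) of the proof. A configuration feasible for the original data now lies strictly within the bounds, so $\dim S=r-1$. Part (iv) uses only the difference $x'-x$, in which the fixed supplies cancel. In part (v) the currents are bounded, so the change of costs has a vanishing effect.

In particular, (1.3) holds for a capacitated Hitchcock problem in which $r$ of the supplies and demands vary.

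**4.3. A device for shortening the process.** Suppose that no loop has signed total cost zero. Then the tight branches always form a forest. For a tight branch $\kappa$, let $A_\kappa$ be the set of terminals on the side of its tail, within its own tree. Continuity of current gives $x_\kappa=s(A_\kappa)+\text{const}$ for all compatible configurations.

Every facet of the piece is therefore defined by some $A_\kappa$ or by its complement. By the proof of Theorem 3, only these sets need be tried. The factor $2^r-2$ in part (a) may then be replaced by $2(m-1)$.

## 5. EXAMPLES

**5.1. Example of the solution process.** Take three nodes, all terminals. The branches $1\to2$, $2\to3$ and $1\to3$ have capacity 1 and costs 1, 1 and 3.

The start may perform $\langle V_{\{1\}}\rangle$, giving $u=(1,0,0)$, and then $\langle V_{\{1,2\}}\rangle$, giving $u=(2,1,0)$. This is the first piece.

From it, $\langle C_{\{1\}}\rangle$ saturates $1\to2$, and $\langle V_{\{1\}}\rangle$ gives $(3,1,0)$. Likewise $\langle C_{\{1,2\}}\rangle$ saturates $2\to3$, and $\langle V_{\{1,2\}}\rangle$ gives $(3,2,0)$. No further piece is found. The three pieces are as follows.

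| Voltages | Value of $f$ on the piece |
|---|---|
| $(2,1,0)$ | $s_1-s_3$ |
| $(3,1,0)$ | $2s_1-s_3-1$ |
| $(3,2,0)$ | $s_1-2s_3-1$ |

**5.2. Six nodes and three terminals.** Here $\gamma=4$, and Theorem 5 gives $N\le24\binom n4\le n^4$.

Start from one node, add two terminals with $6k$ branches each, and fold once with parameter $k$. The folding adds $12k$ branches, so $n=24k$. Lemmas 2 and 3 give
$$N\ge(6k)^2\cdot2k^2=\frac{n^4}{4608}.$$
This network has of the order of $n^5$ spanning trees, while the number of its pieces has the exact order $n^4$.
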